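\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One short proof for two subgradient methods for convex optimization problems with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We revisit two subgradient methods for nonsmooth convex problems with functional constraints, the dual method and the primal-dual method of Dinh and Mai [arXiv:2101.01045].
Their complexities, $\mathcal{O}(\varepsilon^{-2})$ and $\mathcal{O}(\varepsilon^{-2s/\delta})$, were established by two separate arguments; here $s\in[1,2]$ is a penalty exponent and $\delta\in(0,1)$ a step size parameter.
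We derive both from a single estimate, proved by one subgradient inequality and one telescoping sum.
The same estimate shows that averaging lowers the second complexity to $\mathcal{O}(\varepsilon^{-2/\delta})$ for every $s$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f_0,\dots,f_m:\R^n\to\R$ be convex, $A\in\R^{l\times n}$ and $b\in\R^l$.
This note concerns the convex optimization problem with functional constraints
\begin{equation}\label{eq:cop}
p^\star=\inf_{x\in\R^n}\{f_0(x)\ :\ f_i(x)\le 0\,,\ i=1,\dots,m\,,\quad Ax=b\}\,.
\end{equation}
The functions need not be differentiable or globally Lipschitz, and no bound on the multipliers is known in advance.
The analysis of a Lagrangian subgradient method therefore has three tasks: to bound the iterates, the infeasibility, and the error in the objective.

The relevant earlier work is of three kinds:
\begin{enumerate}[(a)]
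\item Dual averaging.
Metel and Takeda \cite{MT} apply Nesterov's weighted dual averages \cite{Nes} to \eqref{eq:cop}.
Dinh and Mai extend this method to one multiplier per constraint and keep its complexity $\mathcal{O}(\varepsilon^{-2})$ \cite[Theorem 4.2]{DM}.
Both proofs track the maxima of auxiliary quadratic functions and bound the iterates through their strong concavity.
They then establish a gap estimate for the primal and dual averages and evaluate it at two test points, one of which depends on the trajectory.

\item Augmented Lagrangians.
Boyd \cite[Section 8]{Boyd} takes normalized subgradient steps on a Lagrangian with a quadratic penalty.
Dinh and Mai allow any exponent $s\in[1,2]$, repair a step in Boyd's argument, and obtain the complexity $\mathcal{O}(\varepsilon^{-2s/\delta})$ \cite[Theorem 5.2]{DM}.
This proof is separate from the one in (a), and it is preceded by a computation of subgradients of the penalty.

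\item Devices from other settings.
Fang, Harvey, Portella and Friedlander \cite{FHPF} view dual averaging as a subgradient step followed by a pull toward the starting point, and they bound the regret of such steps by convexity of the distance.
Related stabilized methods for saddle points appear in \cite{JC,NOk}.
Nedi\'c and Ozdaglar \cite{NO1,NO2} bound the infeasibility of a primal average by the size of the current multiplier.
\end{enumerate}

\paragraph{Contribution.}
This note does two things:
\begin{enumerate}
\item It proves both main theorems of \cite{DM}, restated in Sections \ref{sec:dsg} and \ref{sec:pds}, from one estimate (Lemma \ref{lem:main}).
The two methods are instances of the same iteration, and comparing that iteration with a single point, a saddle point, settles all three tasks.
One theorem then follows from Jensen's inequality, and the other from the fact that a minimum is at most a mean.
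We need no auxiliary functions, no separate argument for bounded iterates, no estimate at general test points, no averaged multipliers, and no subdifferential of the penalty.

\item It adds two complements in Section \ref{sec:pds}, which the main proof does not use.
The primal-dual method has complexity $\mathcal{O}(\varepsilon^{-2/\delta})$ for every $s$ if its iterates are averaged or if $l=0$.
For unaveraged iterates with equality constraints, the exponent $2s/\delta$ is sharp in the worst case.
\end{enumerate}
The individual tools are known.
We borrow both devices in (c), and for the primal-dual method the telescoping sum and the choice of a best iterate are as in \cite{Boyd,DM}.
The simplification lies in reducing both theorems to the same estimate at one point.
(The remaining theorem of \cite{DM}, Theorem 3.2, recalls a result of Nesterov and is not discussed here.)

\section{Preliminaries}

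As in \cite{DM}, problem \eqref{eq:cop} is assumed to have an optimal solution $x^\star$.
Put $F_i=\max\{f_i,0\}$, $F=(F_1,\dots,F_m)$ and
\[
h(x)=(F(x),Ax-b)\,,\qquad v(x)=\|F(x)\|_2+\|Ax-b\|_2\,.
\]
Then $\|h(x)\|_2\le v(x)\le\sqrt2\,\|h(x)\|_2$, and $h$ takes its values in the convex cone $Y=\R^m_+\times\R^l$.
For $y=(\lambda,\nu)\in Y$, the Lagrangian
\[
L(x,y)=f_0(x)+y^\top h(x)
\]
is convex in $x$. Since $h(x^\star)=0$, we have $L(x^\star,y)=p^\star$.
The following is \cite[Assumption 4.1]{DM}, that is, strong duality with dual attainment.

\begin{assumption}\label{ass:dual}
There is $y^\star\in Y$ with $\inf_{x\in\R^n}L(x,y^\star)=p^\star$.
\end{assumption}

Write $z^\star=(x^\star,y^\star)$ and $\kappa=1+\|y^\star\|_2$.
The function $\Delta(x)=L(x,y^\star)-p^\star$ is convex and nonnegative.
As $f_0(x)-p^\star=\Delta(x)-y^{\star\top}h(x)$, the error of a point $x$ satisfies
\begin{equation}\label{eq:err}
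\err(x):=\max\{|f_0(x)-p^\star|,\ v(x)\}\le\Delta(x)+\kappa\,v(x)\,.
\end{equation}

For $x\in\R^n$ and $y=(\lambda,\nu)\in Y$, let $G(x,y)$ denote any vector
\[
G(x,y)=\Big(g_0+\sum_{i=1}^m\lambda_ig_i+A^\top\nu\,,\ -h(x)\Big)\,,\qquad g_0\in\partial f_0(x)\,,\ g_i\in\partial F_i(x)\,.
\]
Its first block is a subgradient of $L(\cdot,y)$ at $x$.

\begin{remark}\label{re:bounded}
$G$ is bounded on bounded sets.
Indeed, a convex $f:\R^n\to\R$ is continuous, and every nonzero $g\in\partial f(x)$ satisfies $\|g\|_2\le f(x+g/\|g\|_2)-f(x)$.
For the same reason \cite[Assumption 3.1]{DM} always holds, so we omit it.
\end{remark}

Both methods divide by the norm of a vector $G(x,y)$.
If this vector is zero, then $x$ is feasible and $f_0(x)=L(x,y)\le L(x^\star,y)=p^\star$, so the method stops at an optimal solution.
We set this case aside.

\section{Dual subgradient method (DSG)}
\label{sec:dsg}

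With $z^{(k)}=(x^{(k)},y^{(k)})$ and the running sums written out, the method of \cite[Section 4]{DM} reads:
\begin{equation}\label{alg:dsg}
\fbox{\parbox{9.6cm}{
\begin{center}\textbf{DSG}\end{center}
\small
Start from $z^{(0)}\in\R^n\times Y$ and $\beta_0=1$. At step $k=0,1,\dots,K$:
\begin{enumerate}
\item $T^{(k)}=G(x^{(k)},y^{(k)})$ and $\alpha_k=1/\|T^{(k)}\|_2$;
\item $z^{(k+1)}=z^{(0)}-\beta_k^{-1}\sum_{i=0}^k\alpha_iT^{(i)}$;
\item $\beta_{k+1}=\beta_k+1/\beta_k$.
\end{enumerate}
}}
\end{equation}
Its output is the weighted average
\begin{equation}\label{eq:avg}
\overline x^{(K+1)}=\sum_{k=0}^K\theta_kx^{(k)}\,,\qquad \theta_k=\frac{\alpha_k}{\alpha_0+\dots+\alpha_K}\,.
\end{equation}

\begin{theorem}[{Dinh--Mai \cite[Theorem 4.2]{DM}}]\label{th:dsg}
Under Assumption \ref{ass:dual}, there is a constant $C>0$ such that method \eqref{alg:dsg} satisfies
\[
\err(\overline x^{(K+1)})\le C(K+1)^{-1/2}\qquad\text{for all }K\ge0\,.
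\]
In particular, for every $\varepsilon>0$ and every $K\ge(C/\varepsilon)^2$,
\[
\|F(\overline x^{(K+1)})\|_2+\|A\overline x^{(K+1)}-b\|_2\le\varepsilon
\quad\text{and}\quad f_0(\overline x^{(K+1)})\le p^\star+\varepsilon\,.
\]
\end{theorem}

Appendix \ref{app:dsg} deduces this from Lemma \ref{lem:main}.

\section{Primal-dual subgradient method (PDS)}
\label{sec:pds}

Fix $s\in[1,2]$, $\rho>0$ and $\delta\in(0,1)$.
Put $\psi(q)=s\|q\|_2^{s-2}q$ for $q\ne0$, $\psi(0)=0$, and
\[
u(x)=\rho\,\big(\psi(F(x)),\ \psi(Ax-b)\big)\in Y\,.
\]
The map $u$ is bounded on bounded sets because $s\ge1$, and
\begin{equation}\label{eq:u}
u(x)^\top h(x)=\rho s\,\big(\|F(x)\|_2^s+\|Ax-b\|_2^s\big)\,.
\end{equation}
In the notation of \cite[Section 5]{DM}, $u(x^{(k)})=\rho(\varrho^{(k)},\varsigma^{(k)})$.
As in the classical method of multipliers \cite{Hes}, the penalty enters the update only as a shift of the multiplier.
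So the method, with the step sizes of \cite[Theorem 5.2]{DM}, reads:
\begin{equation}\label{alg:pds}
\fbox{\parbox{9.6cm}{
\begin{center}\textbf{PDS}\end{center}
\small
Start from $z^{(0)}\in\R^n\times Y$. At step $k=0,1,\dots,K$:
\begin{enumerate}
\item $T^{(k)}=G\big(x^{(k)},\,y^{(k)}+u(x^{(k)})\big)$;
\item $\gamma_k=(k+1)^{-1+\delta/2}$ and $\alpha_k=\gamma_k/\|T^{(k)}\|_2$;
\item $z^{(k+1)}=z^{(k)}-\alpha_kT^{(k)}$.
\end{enumerate}
}}
\end{equation}
Let $\mathcal I_\varepsilon(K)=\{0\le k\le K:v(x^{(k)})\le\varepsilon\}$ and $p_\varepsilon^{(K)}=\min_{k\in\mathcal I_\varepsilon(K)}f_0(x^{(k)})$.

\begin{theorem}[{Dinh--Mai \cite[Theorem 5.2]{DM}}]\label{th:pds}
Under Assumption \ref{ass:dual}, there is a constant $C>0$ such that method \eqref{alg:pds} satisfies
\[
\min_{0\le k\le K}\err(x^{(k)})\le C(K+1)^{-\delta/(2s)}\qquad\text{for all }K\ge0\,.
\]
In particular, for every $\varepsilon>0$ and every $K\ge(C/\varepsilon)^{2s/\delta}$,
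\[
\mathcal I_\varepsilon(K)\ne\emptyset\quad\text{and}\quad p_\varepsilon^{(K)}\le p^\star+\varepsilon\,.
\]
\end{theorem}

As $\delta$ varies, this gives the complexity $\mathcal O(\varepsilon^{-2r})$ for every $r>s$.
The next statement reaches every $r>1$ for all $s$, including Boyd's case $s=2$.

\begin{proposition}\label{pr:avg}
Under Assumption \ref{ass:dual}, the average \eqref{eq:avg} of the iterates of method \eqref{alg:pds} satisfies $\err(\overline x^{(K+1)})=\mathcal O((K+1)^{-\delta/2})$.
If $l=0$, the same rate holds for $\min_{0\le k\le K}\err(x^{(k)})$.
\end{proposition}

In general, the exponent in Theorem \ref{th:pds} cannot be improved uniformly.

\begin{proposition}\label{pr:sharp}
There are $c>0$ and a family of runs of method \eqref{alg:pds}, on problems with $(n,m,l)=(3,0,2)$, with the following properties.
Theorem \ref{th:pds} holds for all of them with the same $C$.
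For each sufficiently small $\varepsilon>0$, one of them has $\mathcal I_\varepsilon(K)=\emptyset$ for all $K\le c\,\varepsilon^{-2s/\delta}$.
\end{proposition}

These three statements are proved in Appendix \ref{app:pds}, again from Lemma \ref{lem:main}.

\section{Conclusion}

DSG and PDS converge for the same reason.
The squared distance to a saddle point controls the mean of $\Delta$ along the trajectory.
It also controls the displacement of the multiplier, which is a multiple of the mean constraint residual.
The penalty is needed only to pass from this mean to a single iterate, because residuals of equality constraints can cancel in the mean.
That passage is the source of the factor $s$ in the exponent.

The problem in Proposition \ref{pr:sharp} depends on $\varepsilon$.
We leave open whether, for $s>1$, the best iterate of PDS has the rate $\mathcal O(K^{-\delta/2})$ on each fixed problem with equality constraints.

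\appendix
\section{Appendix}

\subsection{The common estimate}

Both methods have the form of Nesterov's general averaging scheme \cite{Nes}:
\begin{equation}\label{eq:scheme}
z^{(k+1)}=z^{(0)}-\frac1{\beta_k}\sum_{i=0}^k\alpha_iT^{(i)}\,,\qquad
\alpha_k=\frac{\gamma_k}{\|T^{(k)}\|_2}\,,
\end{equation}
where $T^{(k)}=G(x^{(k)},y^{(k)}+u^{(k)})$. The parameters, together with a finite constant $S$, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Method & $u^{(k)}$ & $\gamma_k$ & $\beta_k$ & $S$\\
\hline
DSG & $0$ & $1$ & as in \eqref{alg:dsg} & $1$\\
\hline
PDS & $u(x^{(k)})$ & $(k+1)^{-1+\delta/2}$ & $1$ & $\sum_{j\ge1}j^{\delta-2}$\\
\hline
\end{tabular}
\end{center}
Set $\beta_{-1}=1$. In both cases $(\beta_k)$ is nondecreasing and
\begin{equation}\label{eq:S}
\sum_{k=0}^K\frac{\gamma_k^2}{\beta_{k-1}}\le S\beta_K\,;
\end{equation}
for DSG the sum is $1+\sum_{k=1}^K(\beta_k-\beta_{k-1})=\beta_K$.
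The second block of \eqref{eq:scheme} says that
\begin{equation}\label{eq:dual}
\sum_{k=0}^K\alpha_kh(x^{(k)})=\beta_K\,(y^{(K+1)}-y^{(0)})\,.
\end{equation}
In particular, every $y^{(k)}$ and every $y^{(k)}+u^{(k)}$ lies in $Y$. Put
\[
R=\big(\|z^{(0)}-z^\star\|_2^2+S\big)^{1/2}\,,\qquad e_k=\Delta(x^{(k)})+u^{(k)\top}h(x^{(k)})\,.
\]
By \eqref{eq:u}, $e_k\ge\Delta(x^{(k)})\ge0$.

\begin{lemma}\label{lem:main}
For both methods and all $K\ge0$,
\[
\|z^{(K+1)}-z^\star\|_2^2+\frac2{\beta_K}\sum_{k=0}^K\alpha_ke_k\le R^2\,.
\]
\end{lemma}

\begin{proof}
The function $L(\cdot,y^{(k)}+u^{(k)})$ equals $p^\star$ at $x^\star$, so its subgradient inequality at $x^{(k)}$ gives
\[
T^{(k)\top}(z^{(k)}-z^\star)\ge L(x^{(k)},y^{(k)}+u^{(k)})-p^\star-h(x^{(k)})^\top(y^{(k)}-y^\star)=e_k\,.
\]
Let $w=z^{(k)}-\alpha_kT^{(k)}/\beta_{k-1}$.
By \eqref{eq:scheme}, $z^{(k+1)}=z^{(0)}+\frac{\beta_{k-1}}{\beta_k}(w-z^{(0)})$, a point of the segment from $z^{(0)}$ to $w$ (this is the viewpoint of \cite{FHPF}).
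The function $\varphi(z)=\|z-z^\star\|_2^2-\|z^{(0)}-z^\star\|_2^2$ is convex and vanishes at $z^{(0)}$.
Using this, and then expanding the square in $\varphi(w)$, we get
\[
\beta_k\varphi(z^{(k+1)})\le\beta_{k-1}\varphi(w)\le\beta_{k-1}\varphi(z^{(k)})-2\alpha_ke_k+\frac{\gamma_k^2}{\beta_{k-1}}\,.
\]
Sum over $k=0,\dots,K$, apply \eqref{eq:S}, and divide by $\beta_K$.
\end{proof}

By the lemma, all iterates lie within distance $R$ of $z^\star$.
Hence $\|T^{(k)}\|_2\le M$ for some constant $M$, by Remark \ref{re:bounded} and the boundedness of $u$ on bounded sets.
Since $(\gamma_k)$ is nonincreasing, $\alpha_0+\dots+\alpha_K\ge(K+1)\gamma_K/M$.
With the weights $\theta_k$ of \eqref{eq:avg}, the lemma and \eqref{eq:dual} therefore give
\begin{equation}\label{eq:means}
\sum_{k=0}^K\theta_ke_k\le\frac{R^2}2\eta_K\,,\qquad
\Big\|\sum_{k=0}^K\theta_kh(x^{(k)})\Big\|_2\le2R\eta_K\,,\qquad
\eta_K:=\frac{M\beta_K}{(K+1)\gamma_K}\,.
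\end{equation}

\subsection{Dual subgradient method}
\label{app:dsg}

\begin{proof}[Proof of Theorem \ref{th:dsg}]
Write $\overline x=\overline x^{(K+1)}$.
Jensen's inequality gives $\Delta(\overline x)\le\sum_k\theta_ke_k$ and, componentwise, $0\le F(\overline x)\le\sum_k\theta_kF(x^{(k)})$.
Also $A\overline x-b=\sum_k\theta_k(Ax^{(k)}-b)$.
So \eqref{eq:means} yields $\Delta(\overline x)\le R^2\eta_K/2$ and $v(\overline x)\le\sqrt2\,\|h(\overline x)\|_2\le3R\eta_K$.
By \eqref{eq:err},
\begin{equation}\label{eq:avgbound}
\err(\overline x)\le(R^2/2+3\kappa R)\,\eta_K\,.
\end{equation}
Finally, $\beta_{k+1}^2=\beta_k^2+2+\beta_k^{-2}\le\beta_k^2+3$.
Thus $\beta_K^2\le3(K+1)$ and $\eta_K\le\sqrt3\,M(K+1)^{-1/2}$.
\end{proof}

\subsection{Primal-dual subgradient method}
\label{app:pds}

For this method $\eta_K=M(K+1)^{-\delta/2}$.

\begin{proof}[Proof of Theorem \ref{th:pds}]
By \eqref{eq:means}, some $k\le K$ has $e_k\le\tau:=R^2\eta_K/2$. By \eqref{eq:u}, this means
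\[
\Delta(x^{(k)})+\rho s\|F(x^{(k)})\|_2^s+\rho s\|Ax^{(k)}-b\|_2^s\le\tau\,.
\]
Each of these three nonnegative terms is at most $\tau$, so \eqref{eq:err} gives
\[
\err(x^{(k)})\le\tau+2\kappa\Big(\frac\tau{\rho s}\Big)^{1/s}
\le\bigg[\frac{MR^2}2+2\kappa\Big(\frac{MR^2}{2\rho s}\Big)^{1/s}\bigg](K+1)^{-\delta/(2s)}\,.\qedhere
\]
\end{proof}

Both theorems are now proved. We turn to the two complements.

\begin{proof}[Proof of Proposition \ref{pr:avg}]
The derivation of \eqref{eq:avgbound} from \eqref{eq:means} applies unchanged to PDS, which proves the first claim.
If $l=0$, then $h=F\ge0$, and so
\[
\sum_{k=0}^K\theta_kv(x^{(k)})\le\sum_{k=0}^K\theta_k\|F(x^{(k)})\|_1=\Big\|\sum_{k=0}^K\theta_kF(x^{(k)})\Big\|_1\le2\sqrt m\,R\eta_K\,.
\]
By \eqref{eq:err} and \eqref{eq:means}, $\min_k\err(x^{(k)})\le\sum_k\theta_k\err(x^{(k)})\le(R^2/2+2\sqrt m\,\kappa R)\,\eta_K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
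We use a weak bilinear coupling, as Golowich et al.\ \cite{GPDO} do for lower bounds in smooth saddle point problems.
For $a\in(0,1]$, minimize $|t|$ over $x=(t,\xi)\in\R\times\R^2$ subject to $a\xi=0$; here $z^\star=0$.
Start from $t^{(0)}=0$, $\xi^{(0)}=(1,0)$, $\nu^{(0)}=(0,1)$, and always choose the subgradient of $|t|$ in $\{-1,1\}$.
Then $\|T^{(k)}\|_2\ge1$, so $\alpha_k\le\gamma_k$.
The constants $\kappa=1$, $R=(2+S)^{1/2}$ and $M=1+2R+\rho sR^{s-1}$ serve for every $a$, and hence so does one $C$.

Put $\mu_k=\rho sa^s\|\xi^{(k)}\|_2^{s-2}$, with $\mu_k=0$ if $\xi^{(k)}=0$. The update is
\[
\xi^{(k+1)}=(1-\alpha_k\mu_k)\xi^{(k)}-\alpha_ka\nu^{(k)}\,,\qquad \nu^{(k+1)}=\nu^{(k)}+\alpha_ka\xi^{(k)}\,.
\]
So $D_k=\det(\xi^{(k)},\nu^{(k)})$ satisfies $D_0=1$ and $D_{k+1}=(1-\alpha_k\mu_k+\alpha_k^2a^2)D_k$.
We have $|D_k|\le\|\xi^{(k)}\|_2\|\nu^{(k)}\|_2$, and both norms are at most $R$ by Lemma \ref{lem:main}.
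Therefore $D_k\ge0$ implies $D_{k+1}\ge D_k-\rho s(aR)^s\gamma_k$.
Since $\sum_{k<K}\gamma_k\le\frac2\delta K^{\delta/2}$, induction gives $D_k\ge1/2$ for all $k\le K$, provided that
\[
K^{\delta/2}\le\frac{\delta}{4\rho s(aR)^s}\,.
\]
In that case $v(x^{(k)})=a\|\xi^{(k)}\|_2\ge a/(2R)$ for all $k\le K$.
Given $\varepsilon\le1/(4R)$, take $a=4R\varepsilon$.
Then $\mathcal I_\varepsilon(K)=\emptyset$ whenever $K\le(\delta/(4\rho s))^{2/\delta}(4R^2\varepsilon)^{-2s/\delta}$.
\end{proof}

\end{document}
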